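\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Uniform controllability of the Jaynes-Cummings dynamics]{Uniform controllability and rigidity\\ of the Jaynes-Cummings dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

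\begin{abstract}
We study the Jaynes-Cummings dynamics with nonzero coupling, controlled by linear fields acting on the bosonic mode. We determine the unitary operators which can be approximated in operator norm, in the interaction picture and up to a phase: they are the compact perturbations of an explicit five-dimensional group. One arbitrarily weak control suffices. A fixed nontrivial gate of determinant one on finitely many levels can be implemented in time $T$ with error $O(T^{-1}n^{-1/2})$ on the $n$-th level, for all $n$ at once, and both exponents are optimal. As a consequence, the unitaries in $1+\mathcal S_p$ can all be approximated in the Schatten norm if and only if $p>2$. Finally, if the system starts from a squeezed vacuum, its final state determines the elapsed time and the whole control function.
\end{abstract}

\maketitle

\section{Introduction}

The Jaynes-Cummings (JC) model \cite{JC} couples a two-level system to one bosonic mode. It is a basic model of cavity and circuit QED, where the mode is often used to store quantum information. When the controls act on the spin, or can switch the coupling, much is known about the synthesis of states and of operations on finitely many levels \cite{LE,MM,KZS,Hu}.

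The problem is harder when the coupling is fixed and the external field acts only on the mode. Without the spin one would have a driven harmonic oscillator, whose propagators stay in a finite-dimensional Lie group and which is not controllable \cite{MR}. The spin removes this obstruction. Following work on the Rabi model \cite{BMPS}, Pinna and Panati \cite{PP} proved that the JC dynamics is approximately controllable for all couplings outside a countable set, by means of the spectral criterion of \cite{BCCS}. Liang et al.\ \cite[Theorem 6.1]{Li} proved approximate controllability on the unitary group for almost all values of the parameters.

These controllability theorems, like the general theory in \cite{BCS,Ke}, concern the \emph{strong} topology. Finitely many states are steered, and nothing is said about the others. On the negative side, the Ball-Marsden-Slemrod obstruction and its extensions \cite{BMS,BCC} show that exactly attainable sets are meagre, but do not describe the error. This leaves a natural question: \emph{how accurately can one act on some levels of the JC ladder while leaving all the others alone?} The answer is not obvious, because the control operators are unbounded and infinitely many transition frequencies accumulate at the frequency of the mode.

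In this paper we answer this question for every nonzero coupling. Theorem \ref{closure} describes the closure of the attainable operators in the \emph{operator norm}. Modulo compact operators, the JC model behaves like the harmonic oscillator: its propagators stay in a finite-dimensional group, and depend only on the value and the first derivative of the Fourier transform of the control at the frequency of the mode. This is the only obstruction. Theorem \ref{decay} gives the optimal decay of the error along the ladder, which is $n^{-1/2}$, and identifies the critical Schatten exponent $p=2$. Theorem \ref{rigid} shows that no two controls have exactly the same effect. Starting from a squeezed vacuum the attainable states are dense, yet each of them is attained at one time only and by one control only. To our knowledge, none of these questions has been treated for this model.

The positive results use resonant averaging and a Lie algebra of spectral components of the control operator, as in \cite{Ch,BCS}. What is new here is an averaging estimate in a weighted operator norm on the whole space. The lower bound on the error comes from a positive quadratic functional of the primitive of the control, which resembles the quadratic obstructions to local controllability in \cite{BM}. For Theorem \ref{rigid} we transform the dynamics into a hyperbolic system in one space dimension and use layer stripping, a classical method of inverse scattering \cite{BLK}. Recovery of a time-dependent Schr\"odinger potential from the \emph{whole} propagator was studied in \cite{CR}; here one state is enough.

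Two problems remain open. We do not estimate how the constant in our upper bound depends on the target gate. Moreover, the proof of Theorem \ref{rigid} needs nonzero squeezing, however small, and does not decide whether an exact transfer between two eigenstates is possible.

\section{The Jaynes-Cummings model}

\subsection{Definition of the model}
Let $\Hi=L^2(\R)\otimes\C^2$, let $X,P$ be position and momentum, and let $a=(X+\iu P)/\sqrt2$. We write $\ket n$ for the Hermite functions, $e_{\pm1}$ for the eigenvectors of $\sigma_z$, and $\sigma=\ket{e_{-1}}\bra{e_1}$. The JC Hamiltonian is
\[
H=\frac\omega2(X^2+P^2)+\frac\Omega2\sigma_z+\frac g{\sqrt2}(X\sigma_x-P\sigma_y)=\omega C+K,
\]
where, with $\Delta=\Omega-\omega$,
\[
C=a^\dagger a+\sigma^\dagger\sigma,\qquad K=\frac\Delta2\sigma_z+g(a\sigma^\dagger+a^\dagger\sigma).
\]
The number of excitations $C$ commutes with $K$. Throughout the paper $\omega>0$, $\Omega\in\R$ and $g>0$ are arbitrary. Conjugation by $\sigma_z$ reverses the sign of $g$ and commutes with the controls, so this covers all $g\ne0$.

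\subsection{Spectrum and transitions}\label{spectrum}
Set $r_n=\sqrt{\Delta^2/4+g^2n}$. For $n\ge1$ and $\nu=\pm$, the vectors
\[
\ket{n,\nu}=\nu\sqrt{\tfrac12+\tfrac{\nu\Delta}{4r_n}}\;\ket{n-1}\otimes e_1+\sqrt{\tfrac12-\tfrac{\nu\Delta}{4r_n}}\;\ket n\otimes e_{-1}
\]
satisfy $C\ket{n,\nu}=n\ket{n,\nu}$ and $K\ket{n,\nu}=\nu r_n\ket{n,\nu}$. They are completed to an orthonormal basis by $\ket{0,\nu_0}=\ket0\otimes e_{-1}$, with $\nu_0$ chosen so that $\nu_0r_0=-\Delta/2$. We call $n$ the \emph{level} (it is shifted by one from the label in \cite{PP}) and $\nu$ the \emph{branch}. Matrix entries always refer to this basis. The span of the levels $n\le N$ is denoted by $\Hi_N$.

A \emph{link} $\ell$ is a pair $(n,\nu)\to(n+1,\mu)$. It is \emph{parallel} if $\mu=\nu$, and \emph{crossed} otherwise. We set
\[
E_\ell=\ket{n+1,\mu}\bra{n,\nu},\qquad d_\ell=\mu r_{n+1}-\nu r_n,\qquad \xi_\ell=\omega+d_\ell .
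\]
Thus $\xi_\ell$ is the transition frequency. From the eigenvectors one finds
\begin{equation}\label{sl}
\sigma^\dagger=\sum_\ell s_\ell E_\ell,\qquad s_\ell\neq0,\qquad s_\ell=\frac\mu2+O(n^{-1/2}).
\end{equation}
The sign of $d_\ell$ is $\mu$, and as $n\to\infty$
\begin{equation}\label{dl}
d_\ell\sim\frac{\mu g}{2\sqrt n}\quad\text{(parallel)},\qquad d_\ell\sim2\mu g\sqrt n\quad\text{(crossed)}.
\end{equation}
From one parallel link to the next on the same branch, $s_\ell$ and $d_\ell$ change by $O(n^{-3/2})$. Since $r_{n+1}-r_n$ is strictly decreasing and $r_{n+1}+r_n$ is strictly increasing, \emph{the $\xi_\ell$ are pairwise distinct, differ from $\omega$, and have $\omega$ as their only finite accumulation point.}

\section{General setting and main results}

\subsection{General setting}
As in \cite{PP}, the controlled equation is
\begin{equation}\label{system}
\iu\partial_t\psi=\bigl(H+u_1(t)X+u_2(t)P\bigr)\psi .
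\end{equation}
A \emph{control} is a compactly supported $u\in L^1([0,\infty),\R^2)$. The propagator $\Upsilon^u_t$ is given by \eqref{frame} below. We fix $c>0$ and $j\in\{1,2\}$, and call $u$ \emph{admissible} if it is piecewise constant, $u_j$ takes values in $[0,c]$, and the other component vanishes. Our constructions use admissible controls, whereas our obstructions hold for all controls.

\begin{dfn}
The \textbf{gate} of a control $u$ supported in $[0,T]$ is $W^u=\eu^{\iu TH}\Upsilon^u_T$, which does not depend on the choice of $T$. A \textbf{finite gate} is a unitary $V$ equal to the identity on $\Hi_N^\perp$ for some $N$.
\end{dfn}

Put $f=(u_1+\iu u_2)/\sqrt2$ and
\[
\beta(t)=-\iu\int_0^tf(s)\eu^{\iu\omega s}ds,\qquad \gamma(t)=g\int_0^t\beta(s)\,ds.
\]
Two moments of the control play a special role:
\[
\alpha_u=-\iu\int_0^\infty f(t)\eu^{\iu\omega t}dt,\qquad \gamma_u=\iu g\int_0^\infty tf(t)\eu^{\iu\omega t}dt .
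\]
If $u$ is supported in $[0,T]$, then $\alpha_u=\beta(T)$ and $\gamma_u=\gamma(T)-gT\beta(T)$. We call $u$ \emph{balanced} if $\alpha_u=\gamma_u=0$.

Let $L=\frac12\sum_{\ell\text{ parallel}}\mu E_\ell$, a multiple of the shift on each branch. For $\alpha,\gamma\in\C$ define
\[
D(\alpha)=\exp(\alpha a^\dagger-\bar\alpha a),\qquad S(\gamma)=\exp\bigl(-\iu(\gamma L+\bar\gamma L^*)\bigr).
\]
We write $A\equiv A'$ if $A-A'$ is compact, and set
\[
\G=\bigl\{V\text{ unitary}:\ V\equiv\eu^{\iu\theta}D(\alpha)S(\gamma)\text{ for some }\theta\in\R,\ \alpha,\gamma\in\C\bigr\}.
\]

\subsection{Statement of the results}

\begin{thm}[\bf Uniform controllability]\label{closure}\
\begin{enumerate}
\item[(i)] $\G$ is a norm-closed group, and the parameters $(\eu^{\iu\theta},\alpha,\gamma)$ of its elements are unique. For every control, $W^u$ belongs to $\G$ and has parameters $\alpha=\alpha_u$, $\gamma=\gamma_u$.
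\item[(ii)] $\G$ is the norm closure of $\{\eu^{\iu\theta}W^u:\theta\in\R,\ u\text{ admissible}\}$.
\item[(iii)] If $T\ne T'$, then $\|\Upsilon^u_T-\eu^{\iu\theta}\Upsilon^{u'}_{T'}\|\ge1$ for all controls $u,u'$ and all $\theta$.
\end{enumerate}
\end{thm}

Part (iii) explains why the free evolution has to be factored out. By (ii), every finite gate can be approximated uniformly in the state. On the other hand, conjugation by $\eu^{\iu\vartheta C}$ multiplies $\alpha$ and $\gamma$ by $\eu^{\iu\vartheta}$. Hence a unitary commuting with $C$ lies in $\G$ only if it is a scalar plus a compact operator. For example, neither $\sigma_z$ nor the photon parity can be approximated in norm.

To measure the error along the ladder, let $\Lambda=(C+1)^{1/2}$. For a finite gate $V$ put
\[
\E_T(V)=\inf\bigl\{\|(\eu^{\iu\theta}W^u-V)\Lambda\|:\ \theta\in\R,\ u\text{ admissible, supported in }[0,T]\bigr\},
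\]
where an unbounded operator has norm $+\infty$. A bound $\eps$ on this norm makes the error at most $\eps(n+1)^{-1/2}$ on all unit vectors supported on the levels $\ge n$.

\begin{thm}[\bf Optimal decay of the error]\label{decay}
Let $V$ be a finite gate.
\begin{enumerate}
\item[(i)] $\E_T(V)\to0$ as $T\to\infty$. If $\det V=1$, then $\E_T(V)=O(1/T)$, with a constant depending on $V$, $\omega$, $\Omega$ and $g$.
\item[(ii)] If $u$ is any control with $\eu^{\iu\theta}W^u\equiv1$, then $u$ is balanced and
\begin{equation}\label{stark}
\lim_{n\to\infty}\sqrt n\,\bra{n,\pm}(\eu^{\iu\theta}W^u-1)\ket{n,\pm}=\mp\frac{\iu g}4\int_0^\infty|\beta(t)|^2dt .
\end{equation}
The limit vanishes only if $u=0$.
\item[(iii)] $\liminf_{T\to\infty}T\,\E_T(V)\ge\|V-1\|^2/(4g)$, even if all controls supported in $[0,T]$ are allowed in the infimum.
\end{enumerate}
\end{thm}

\begin{cor}[\bf The critical Schatten exponent]\label{schatten}
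If $2<p<\infty$, every unitary in $1+\mathcal S_p$ is a limit in the $\mathcal S_p$ norm of operators $\eu^{\iu\theta}W^u$ with $u$ admissible. If $\eu^{\iu\theta}W^u-1$ is Hilbert-Schmidt for some control $u$, then $u=0$. In particular, no finite gate other than the identity is attained exactly, even up to a phase.
\end{cor}

For $\rho\in\C$ with $0<|\rho|<1$, let $\Psi_\rho$ be the normalized multiple of the squeezed vacuum $\exp\bigl(\frac12\rho^2(a^\dagger)^2\bigr)\ket0\otimes e_{-1}$.

\begin{thm}[\bf The final state determines the control]\label{rigid}
Let $0<|\rho|<1$, let $u,u'$ be controls, and let $T,T'\ge0$. If
\[
\Upsilon^u_T\Psi_\rho=\eu^{\iu\theta}\,\Upsilon^{u'}_{T'}\Psi_\rho
\]
for some $\theta\in\R$, then $T=T'$ and $u=u'$ a.e.\ on $[0,T]$. The same holds with $\Psi_\rho$ replaced by any state attainable from it, and such states are dense in the unit sphere.
\end{thm}

In particular, a trajectory issuing from $\Psi_\rho$ never revisits a state, and two trajectories which have separated never meet again.

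\section{Proof of Theorem \ref{closure}}
\setcounter{subsection}{-1}

\subsection{Preliminaries}
We first transfer the control from the mode to the spin by a displacement, as is customary in quantum optics (see e.g.\ \cite{AGC}). For a continuous function $\beta$, let $U_t[\beta]$ be the propagator of $K+g(\beta(t)\sigma^\dagger+\bar\beta(t)\sigma)$. Since $D(\zeta)^*aD(\zeta)=a+\zeta$,
\begin{equation}\label{cov}
D(\zeta)^*U_t[\beta]D(\zeta)=U_t[\beta+\zeta],\qquad\zeta\in\C .
\end{equation}
Differentiation on the domain of $C$ shows that, for piecewise constant $u$,
\begin{equation}\label{frame}
\Upsilon^u_t=\eu^{\iu\varphi(t)}\eu^{-\iu\omega tC}D(\beta(t))\,U_t[\beta],\qquad\varphi(t)=\int_0^t\Im(\dot\beta\bar\beta)\,ds .
\end{equation}
The right-hand side is strongly continuous in $u\in L^1$, and defines the propagator for all controls.

The operator $Z_t[\beta]=\eu^{\iu tK}U_t[\beta]$ is the propagator of the bounded family
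\begin{equation}\label{B}
B(t)=g\beta(t)\sum_\ell s_\ell\,\eu^{\iu d_\ell t}E_\ell+\text{h.c.},\qquad\norm{B(t)}=g|\beta(t)| .
\end{equation}
If $u$ is supported in $[0,T]$, then \eqref{cov} and \eqref{frame} give
\begin{equation}\label{W}
W^u=\eu^{\iu\varphi(T)}D(\alpha_u)\,Z_T[\alpha_u]^*Z_T[\beta],
\end{equation}
where $\alpha_u$ is regarded as a constant function. We shall use the properties (B.1)--(B.5) of band operators, which are collected in the Appendix.

\subsection{The dynamics modulo compact operators}

\begin{lemma}\label{calkin}
For continuous $\beta$ one has $Z_t[\beta]\equiv S\bigl(g\int_0^t\beta\bigr)$. Moreover,
\[
S(\gamma)S(\gamma')\equiv S(\gamma+\gamma'),\qquad D(\zeta)S(\gamma)\equiv S(\gamma)D(\zeta).
\]
The essential spectrum of $\eu^{\iu\theta}D(\alpha)S(\gamma)$ is the unit circle if $\alpha\ne0$, and the arc $\{\eu^{\iu(\theta+x)}:|x|\le|\gamma|\}$ if $\alpha=0$.
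\end{lemma}

\begin{proof}
Let $B_0=g(\beta L+\bar\beta L^*)$, with propagator $Z_0$. The entries of $\int_0^t(B-B_0)$ tend to zero. On parallel links this follows from \eqref{sl} and \eqref{dl}, and on crossed links from the Riemann-Lebesgue lemma. Hence $Z_t\equiv Z_0(t)$ by (B.4). Since $[L,L^*]$ has finite rank, (B.5) gives $Z_0(t)\equiv S(g\int_0^t\beta)$. The addition law for $S$ follows from $[L,L^*]\equiv0$ as well. By \eqref{cov},
\[
D(\zeta)^*Z_t[\beta]D(\zeta)=Z_t[\zeta]^*Z_t[\beta+\zeta]\equiv Z_t[\beta],
\]
which is the commutation relation.

If $\alpha\ne0$, conjugation by a suitable $D(\zeta)$ multiplies $D(\alpha)S(\gamma)$, modulo compact operators, by any prescribed phase. Its essential spectrum is therefore invariant under rotations. Finally, $\gamma L+\bar\gamma L^*$ is a sum of two free Jacobi matrices with off-diagonal entries of modulus $|\gamma|/2$, so its spectrum is $[-|\gamma|,|\gamma|]$.
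\end{proof}

\begin{proof}[Proof of (i)]
By the lemma and the Weyl relations, $\G$ is a group. The description of the essential spectrum shows that two elements with different $\alpha$ are at distance $2$. For equal $\alpha$, their distance is at least
\[
\max_{|x|\le|\gamma-\gamma'|}\bigl|\eu^{\iu(\theta-\theta'+x)}-1\bigr| .
\]
So the parameters are unique. Along a Cauchy sequence $\alpha$ is eventually constant and $(\eu^{\iu\theta},\gamma)$ converges, so $\G$ is closed. The statement about $W^u$ follows from \eqref{W}.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $t=T-T'>0$, and truncate $u,u'$ at $T,T'$. The norm in question equals $\|A-\eu^{\iu\theta}\|$, with $A=\eu^{-\iu tH}W^u(W^{u'})^*$. By \eqref{cov} and Lemma \ref{calkin},
\[
\eu^{\iu tH}D(\zeta)\eu^{-\iu tH}=D(\zeta')Z_t[\zeta']^*\equiv D(\zeta')S(-gt\zeta'),\qquad\zeta'=\eu^{\iu\omega t}\zeta .
\]
Hence $A^*D(\zeta)AD(\zeta)^*$ belongs to $\G$, with parameters $\alpha=\zeta'-\zeta$ and $\gamma=-gt\zeta'$. For $gt|\zeta|\ge\pi$ its spectrum contains $-1$. Therefore $2\le\|[D(\zeta),A]\|\le2\|A-\eu^{\iu\theta}\|$.
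\end{proof}

\subsection{Averaging on the whole ladder}\label{averaging}
An admissible control has $f=\kappa w$, where $w$ takes values in $[0,c]$ and $\kappa$ is $1/\sqrt2$ or $\iu/\sqrt2$. We produce balanced controls by filtering. Choose $\tau>0$ such that $\cos\omega\tau<0$, and such that $\cos\xi_\ell\tau\ne\cos\omega\tau$ whenever $\xi_\ell\ne-\omega$. The second condition excludes only countably many values. The measure
\[
\chi=\bigl(\delta_0-2\cos(\omega\tau)\,\delta_\tau+\delta_{2\tau}\bigr)^{*2}
\]
is positive, has mass at most $16$, and is supported in $[0,4\tau]$. Its Fourier transform
\[
\hat\chi(\xi)=\int\eu^{\iu\xi t}d\chi(t)=4\eu^{2\iu\xi\tau}(\cos\xi\tau-\cos\omega\tau)^2
\]
has a double zero at $\omega$. Define
\[
b_\ell=\frac{g\kappa s_\ell\,\hat\chi(\xi_\ell)}{d_\ell},\qquad M_\lambda=\sum_{\xi_\ell=\lambda}b_\ell E_\ell+\sum_{\xi_\ell=-\lambda}\bar b_\ell E_\ell^* .
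\]
Each sum has at most one term, and $b_\ell\ne0$ unless $\xi_\ell=-\omega$. An \emph{effective Hamiltonian} is a finite matrix of the form
\[
M_0+zM_\lambda+\bar zM_\lambda^*,\qquad\lambda>\omega,\quad|z|\le\tfrac12 .
\]

\begin{lemma}\label{avg}
Let $V=\eu^{-\iu t_kA_k}\cdots\eu^{-\iu t_1A_1}$, with $t_i>0$ and effective Hamiltonians $A_i$. For all large $T$ there is an admissible control supported in $[0,T]$ such that
\[
\|(\eu^{-\iu\varphi(T)}W^u-V)\Lambda\|=O(1/T),\qquad\varphi(T)=O(1/T).
\]
\end{lemma}

\begin{proof}
All estimates below are uniform in $t\in[0,T]$ and in the link.

\emph{Step 1: the control.} Let $(\lambda_i,z_i)$ be the parameters of $A_i$, and put $\eps=(t_1+\dots+t_k)/(T-4\tau)$. Divide $[0,T-4\tau]$ into consecutive intervals of lengths $t_i/\eps$. On the $i$-th interval set
\[
v_0(t)=\eps\bigl(1+2\Re(z_i\eu^{-\iu\lambda_it})\bigr),\qquad A(t)=\eps A_i ,
\]
and set both to zero elsewhere. Choose a piecewise constant function $v$ on $[0,T-4\tau]$, with values in $[0,2\eps]$ and $\|v-v_0\|_{L^1}\le\eps$. We take $w=\chi*v$, which is admissible for large $T$.

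The kernels $\chi_1(t)=-\iu\kappa\int_{[0,t]}\eu^{\iu\omega r}d\chi(r)$ and $\chi_2(t)=g\int_0^t\chi_1$ are bounded. They vanish for $t\ge4\tau$, because of the double zero of $\hat\chi$. Moreover,
\[
\beta=\chi_1*(\eu^{\iu\omega\cdot}v),\qquad\gamma=\chi_2*(\eu^{\iu\omega\cdot}v).
\]
Thus $\dot\beta$, $\beta$ and $\gamma$ are $O(\eps)$, and $\beta(T)=\gamma(T)=0$. It follows that $\varphi(T)=O(\eps)$ and $\eu^{-\iu\varphi(T)}W^u=Z_T[\beta]$.

\emph{Step 2: the entries of $\int_0^tB$.} Let $I(t,\xi)=\int_0^tv(s)\eu^{\iu\xi s}ds$, and let $x_\ell(t)=gs_\ell\int_0^t\beta(s)\eu^{\iu d_\ell s}ds$. Since $I$ is Lipschitz in $t$ with constant $2\eps$, the convolution formulas give
\begin{gather*}
\int_0^t\dot\beta\,\eu^{\iu d_\ell s}ds=-\iu\kappa\hat\chi(\xi_\ell)I(t,\xi_\ell)+O(\eps),\\
\int_0^t\gamma\,\eu^{\iu d_\ell s}ds=O\bigl(|I(t,\xi_\ell)|+\eps\bigr).
\end{gather*}
Integrating by parts in the two possible ways, we obtain
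\begin{align}
x_\ell(t)&=b_\ell I(t,\xi_\ell)+O(\eps/|d_\ell|),\label{ibp1}\\
x_\ell(t)&=s_\ell\gamma(t)\eu^{\iu d_\ell t}+O\bigl(|d_\ell|\,(|I(t,\xi_\ell)|+\eps)\bigr).\label{ibp2}
\end{align}
Call $\ell$ resonant if $\xi_\ell\in\{0,\pm\lambda_1,\dots,\pm\lambda_k\}$. This finite set does not contain $\omega$, so the other frequencies stay at a positive distance from it. Hence $I(t,\xi_\ell)=O(\eps)$ on the non-resonant links. On each of the finitely many resonant links, $b_\ell I(t,\xi_\ell)$ equals the corresponding entry of $\int_0^tA$, up to $O(\eps)$.

\emph{Step 3: comparison.} Choose $N$ such that all resonant links lie in $\Hi_{N-1}$. Let $L_N$ be the part of $L$ formed by the links which start at a level $n\ge N$. Put
\[
\Gamma(t)=\eu^{\iu tK}\bigl(\gamma(t)L_N+\bar\gamma(t)L_N^*\bigr)\eu^{-\iu tK},\qquad B_0=A+\dot\Gamma,
\]
and $F(t)=\int_0^t(B-B_0)$. We use \eqref{ibp2} on the links of $L_N$ and \eqref{ibp1} on all the others. By \eqref{sl} and \eqref{dl}, the entries of $F$ at level $n$ are $O(\eps(n+1)^{-1/2})$. So $\|F\Lambda\|=O(\eps)$. Also, $B$ and $B_0$ have norm $O(\eps)$, and $T=O(1/\eps)$. If $Z_0$ is the propagator of $B_0$, then (B.3) and (B.4) yield
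\[
\|(Z_T[\beta]-Z_0(T))\Lambda\|=O(\eps)+T\,O(\eps^2)=O(\eps).
\]
The operators $A$ and $\dot\Gamma$ act on orthogonal subspaces. Hence $Z_0(T)=VZ_1(T)$, where $Z_1$ is the propagator of $\dot\Gamma$. Now $[L_N,L_N^*]$ is a finite matrix, and $[K,L_N]\Lambda$ is bounded by \eqref{dl}. Therefore $\|[\Gamma,\dot\Gamma]\Lambda\|=O(\eps^2)$. Since $\Gamma(T)=0$, (B.5) gives $\|(Z_1(T)-1)\Lambda\|=O(\eps)$.
\end{proof}

\subsection{Coupling of energy levels}
We use the links which end on the upper branch. They form the chain of connectedness of \cite{PP}. We do not assume that this chain is non-resonant.

\begin{lemma}\label{lie}
Every finite gate of determinant one is a product of the form considered in Lemma \ref{avg}.
\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the complex Lie algebra generated by the $M_\lambda$ and $M_\lambda^*$ with $\lambda>\omega$. It is closed under adjoints. We first show that it contains all traceless finite matrices. Recall that the matrix units along the edges of a connected graph, with their adjoints, generate all traceless finite matrices on its vertices.

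Consider a link $\ell:(n,\nu)\to(n+1,+)$. Then $\xi_\ell>\omega$, $b_\ell\ne0$, and
\[
M_{\xi_\ell}=b_\ell E_\ell+\bar b_{\ell'}E_{\ell'}^* .
\]
The second term is present only if there is a link $\ell'$ with $\xi_{\ell'}=-\xi_\ell$, and such a link ends on the lower branch. Since $-\omega$ is not an accumulation point of the frequencies, $\ell'$ does not exist when $\nu=+$ and $n$ is large. So $\mathfrak g$ contains the traceless finite matrices on a tail of the upper branch.

Suppose that $\mathfrak g$ contains $\ket{n+1,+}\bra{n+1,+}-\ket{m,+}\bra{m,+}$ for all large $m$. For $m$ large enough, the commutator of this matrix with $M_{\xi_\ell}$ is $b_\ell E_\ell$, unless $\ell'$ starts at $(n+1,+)$. In that exceptional case the commutator is
\begin{equation}\label{exc}
b_\ell E_\ell+\bar b_{\ell'}\ket{n+1,+}\bra{n+2,-},
\end{equation}
and the equality $\xi_{\ell'}=-\xi_\ell$ reads $2\omega=r_{n+2}+\nu r_n$. This is impossible for large $n$. Hence $\mathfrak g$ contains the traceless finite matrices on all sufficiently high levels.

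We now descend. If $\mathfrak g$ contains the traceless finite matrices on the levels $\ge n+1$, it contains the second term of \eqref{exc}. So it contains $E_\ell$ in all cases, and hence the traceless finite matrices on the levels $\ge n$. This proves the claim.

Fix $N$ so large that the given gate and $M_0$ act within $\Hi_N$. Finitely many of the pairs $M_\lambda,M_\lambda^*$ generate an algebra $\mathfrak g'\supset\mathfrak{sl}(\Hi_N)\ni M_0$. It is a finite-dimensional matrix algebra closed under adjoints, hence reductive. Each generator changes the energy by a fixed nonzero amount, and is therefore nilpotent. A central element $Y$ thus satisfies $\operatorname{tr}(YM)=0$ when $M$ is a generator, and also when $M$ is a commutator. Taking $M=Y^*$ gives $Y=0$. So $\mathfrak g'$ is semisimple, and its anti-Hermitian part is the Lie algebra of a compact connected group containing $SU(\Hi_N)$.

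The matrices $-\iu A$, with $A$ an effective Hamiltonian at one of the chosen frequencies, generate this real Lie algebra. On a compact connected Lie group, every element is a finite product of positive-time exponentials of any family which generates the Lie algebra \cite{JS}.
\end{proof}

\subsection{Conclusion}\label{conclusion}
Let $V$ be a finite gate on $\Hi_N$ with $\det V=\eu^{\iu\vartheta}$, $|\vartheta|\le\pi$. Multiply it by $\eu^{-\iu\vartheta/2k}$ on the $2k$ basis vectors of the levels $N<n\le N+k$. The resulting gate $V_k$ has determinant one, and
\begin{equation}\label{det}
\|(V-V_k)\Lambda\|\le\frac{\pi\sqrt{N+k+1}}{2k}\longrightarrow0 .
\end{equation}
By Lemmas \ref{avg} and \ref{lie}, every finite gate is thus a norm limit of admissible gates. The same is then true of every unitary $V\equiv1$: write $V=\eu^{\iu A}$ with $A$ compact and self-adjoint, and compress $A$ to $\Hi_N$.

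Next, the set of pairs $(\alpha_u,\gamma_u)$ with $u$ admissible is convex. A nonzero real linear functional on $\C^2$ takes on it the values
\[
\int_0^\infty w(t)\,\Re\bigl((p+qt)\eu^{\iu\omega t}\bigr)\,dt
\]
for some $(p,q)\ne(0,0)$, and these are unbounded above. So the set lies in no half-space, and equals $\C^2$.

Given $V\in\G$, choose an admissible $u$, supported in $[0,T]$, with the same parameters $\alpha,\gamma$. Then $V=\eu^{\iu\theta}V'W^u$ with $V'\equiv1$. Applying a second control $u'$ after time $T$ produces the gate $\eu^{\iu TH}W^{u'}\eu^{-\iu TH}W^u$. It suffices to take $W^{u'}$ close to $\eu^{-\iu TH}V'\eu^{\iu TH}$. Together with (i), this proves (ii). \qed

\begin{rmk}\label{dense}
Finite gates have dense orbits in the unit sphere, and each orbit of $\eu^{-\iu tH}$ returns arbitrarily close to its starting point at arbitrarily late times. Hence the states attainable from any unit vector by admissible controls are dense in the sphere.
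\end{rmk}

\section{Proof of Theorem \ref{decay}}

Part (i) follows from Lemmas \ref{avg} and \ref{lie} and from \eqref{det}.

\subsection{The residual phase shift}
Let $u$ be supported in $[0,T]$, with $\eu^{\iu\theta}W^u\equiv1$. By Theorem \ref{closure}(i), $u$ is balanced. By \eqref{W} and Lemma \ref{calkin}, $\eu^{\iu\theta}W^u=Z_T$, where $Z=Z[\beta]$. Split \eqref{B} as $B=B_\parallel+B_\times$, according to the type of link. Let $Z_0$ be the propagator of $B_\parallel$, and put
\[
\Gamma(t)=\int_0^tB_\parallel,\qquad F(t)=\int_0^tB_\times,\qquad J\ket{n,\nu}=\nu\ket{n,\nu}.
\]
The operator $J$ commutes with $B_\parallel$ and $Z_0$, and anticommutes with $B_\times$. Since $F(t)$ is compact, $Z_0(t)\equiv Z_t\equiv S(\gamma(t))$.

\emph{Parallel links.} On each branch $\Gamma$ and $B_\parallel$ are Jacobi matrices with zero diagonal. Their entries are bounded and change by $O(n^{-3/2})$ from one link to the next. The entries of $[\Gamma,B_\parallel]$ are therefore $O(n^{-3/2})$, and $[\Gamma,B_\parallel]\Lambda$ is compact. By (B.5), $(Z_0(T)-\eu^{-\iu\Gamma(T)})\Lambda$ is compact.

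Since $\int_0^T\beta=0$, the entries of $\Gamma(T)$ are $O(|d_\ell|)=O(n^{-1/2})$. So $\Gamma(T)\Lambda$ is bounded and $\Gamma(T)$ is compact. Expanding the exponential, we get
\begin{equation}\label{par}
(Z_0(T)-1)\Lambda\equiv-\iu\,\Gamma(T)\Lambda .
\end{equation}
The right-hand side has zero diagonal.

\emph{Crossed links.} The entry of $F(t)$ on a crossed link is
\[
\frac{gs_\ell}{\iu d_\ell}\Bigl(\beta(t)\eu^{\iu d_\ell t}-\int_0^t\dot\beta(s)\eu^{\iu d_\ell s}ds\Bigr).
\]
Hence $F(t)\Lambda$ is uniformly bounded. By \eqref{dl} and the Riemann-Lebesgue lemma,
\[
F(t)\Lambda\equiv\frac1{2\iu g}JB_\times(t).
\]
In particular $F(T)\Lambda$ is compact, because $\beta(T)=0$. Multiplying (B.4) by $\Lambda$ on the right, and using (B.2) and (B.3), we obtain
\begin{equation}\label{cross}
(Z_0(T)^*Z_T-1)\Lambda\equiv\frac J{2\iu g}\int_0^TZ_0^*\bigl(B_\times^2+[B_\times,B_\parallel]\bigr)Z_0\,dt .
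\end{equation}
The commutator term anticommutes with $J$, so it has zero diagonal. For the other term, \eqref{sl} and $r_{n+2}-r_n\to0$ give
\[
B_\times^2\equiv g^2\bigl(\tfrac12|\beta|^2-\beta^2L^2-\bar\beta^2(L^*)^2\bigr).
\]
This commutes with $Z_0(t)\equiv S(\gamma(t))$ modulo compact operators. Thus the diagonal entry of \eqref{cross} at $(n,\nu)$ tends to $-\frac{\iu\nu g}4\int_0^T|\beta|^2$.

Since $Z_0(T)\equiv1$, the operator $(Z_T-1)\Lambda$ is the sum of \eqref{par} and \eqref{cross}, up to a compact operator. This proves \eqref{stark}. If the limit is zero, then $\beta=0$ and so $u=0$. Part (ii) is proved.

\subsection{The lower bound}
Suppose that $u$ is supported in $[0,T]$ and that $\eps=\|(\eu^{\iu\theta}W^u-V)\Lambda\|$ is finite. Then $\eu^{\iu\theta}W^u\equiv V\equiv1$, so \eqref{stark} gives $\eps\ge\frac g4\int_0^T|\beta|^2$. On the other hand, by \eqref{B},
\[
\|V-1\|-\eps\le\|Z_T-1\|\le g\int_0^T|\beta|\le g\Bigl(T\int_0^T|\beta|^2\Bigr)^{1/2}\le2\sqrt{gT\eps}.
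\]
This implies (iii). \qed

\begin{proof}[Proof of Corollary \ref{schatten}]
For $p>2$ the operator $\Lambda^{-1}$ belongs to $\mathcal S_p$. By Theorem \ref{decay}(i), finite gates can then be approximated in the $\mathcal S_p$ norm. They are dense among the unitaries in $1+\mathcal S_p$, by the compression argument of Section \ref{conclusion} and the inequality $\|\eu^{\iu A}-\eu^{\iu A'}\|_p\le\|A-A'\|_p$. The diagonal of a Hilbert-Schmidt operator is square summable. If $\eu^{\iu\theta}W^u-1$ is Hilbert-Schmidt, the limit in \eqref{stark} must therefore vanish.
\end{proof}

\section{Proof of Theorem \ref{rigid}}

We work in the Bargmann representation, where $a^\dagger=z$ and $a=\partial_z$. We drop the normalization of $\Psi_\rho$, so that it is the function $\eu^{\rho^2z^2/2}e_{-1}$.

\subsection{Reduction to a hyperbolic system}
For $y\in\R$ let $G_y(z)=\exp(\frac12\rho^2z^2+\iu\rho yz)$. Since $|\rho|<1$, the map $y\mapsto G_y$ is smooth with values in the domain of $a^\dagger a$. For a compactly supported $\C^2$-valued distribution $m$ on $\R$, put $\mathcal Tm=\int G_y\,m(dy)$. The map $\mathcal T$ is injective, by uniqueness of the Fourier transform. Integration by parts gives
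\[
a^\dagger\mathcal Tm=\mathcal T(\iu\rho^{-1}\partial_ym),\qquad a\,\mathcal Tm=\mathcal T\bigl(\iu\rho(\partial_y+y)m\bigr).
\]
Hence $U_t[\beta]\Psi_\rho=\mathcal Tm(t)$, provided that $m(0)=\delta_0e_{-1}$ and
\[
\partial_tm=g(\rho\sigma^\dagger+\rho^{-1}\sigma)\partial_ym+Qm,\qquad Q=g(\rho y-\iu\beta)\sigma^\dagger-\iu g\bar\beta\sigma-\tfrac{\iu\Delta}2\sigma_z .
\]
In the basis $e_{-1}\mp\rho e_1$ of $\C^2$, with components $m_\pm$, this becomes
\begin{equation}\label{hyp}
(\partial_t\pm g\partial_y)m_\pm=Q_{\pm+}m_++Q_{\pm-}m_-,\qquad m_\pm(0)=\tfrac12\delta_0 .
\end{equation}
The only entry of $Q$ that we need explicitly is
\begin{equation}\label{Q}
Q_{-+}(t,y)=\frac{gy+\iu\Delta}2-\frac{\iu g}2\bigl(\rho^{-1}\beta(t)-\rho\bar\beta(t)\bigr).
\end{equation}

The solution of \eqref{hyp} has the form
\[
m_\pm(t)=p_\pm(t)\,\delta_{\pm gt}+q_\pm(t,y)\,\mathbf 1_{\{|y|\le gt\}}\,dy .
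\]
Indeed, substitution shows that it suffices to impose
\begin{gather}
\dot p_\pm=Q_{\pm\pm}(t,\pm gt)\,p_\pm,\qquad p_\pm(0)=\tfrac12,\label{p}\\
(\partial_t\pm g\partial_y)q_\pm=Q_{\pm+}q_++Q_{\pm-}q_-\quad\text{for }|y|<gt,\label{q}\\
2g\,q_\mp(t,\pm gt)=Q_{\mp\pm}(t,\pm gt)\,p_\pm(t).\label{front}
\end{gather}
By \eqref{p}, the amplitudes $p_\pm$ never vanish. Integrated along characteristics, \eqref{q} and \eqref{front} form a Volterra system with continuous coefficients. Picard iteration gives a solution $q=(q_+,q_-)$ which is continuous on the triangle $|y|\le gt\le gT$.

\subsection{Recovery of the time and of the displacement}
Let $\Phi(z)$ be the $e_{-1}$ component of $\Upsilon^u_T\Psi_\rho$. Put $\alpha=\beta(T)$ and $\zeta=\eu^{-\iu\omega T}z$. The displacement acts by $(D(\alpha)\phi)(z)=\eu^{-|\alpha|^2/2+\alpha z}\phi(z-\bar\alpha)$. By \eqref{frame}, $\Phi(z)$ is therefore a nonzero constant times
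\[
\exp\bigl(\tfrac12\rho^2\zeta^2+(\alpha-\rho^2\bar\alpha)\zeta\bigr)\int\eu^{\iu\rho y(\zeta-\bar\alpha)}\,(m_++m_-)(T,dy).
\]
The measure is supported in $[-gT,gT]$ and has nonzero atoms at both endpoints. If $\Im(\rho\zeta)\neq0$, dominated convergence gives, as $R\to+\infty$,
\[
\log|\Phi(Rz)|=\frac{R^2}2\Re(\rho^2\zeta^2)+R\Bigl[\Re\bigl((\alpha-\rho^2\bar\alpha)\zeta\bigr)+gT\,|\Im(\rho\zeta)|\Bigr]+O(1).
\]
The final state thus determines the bracket as a function of $z$. Its even part has supremum $gT|\rho|$ on the unit circle, which determines $T$. Its odd part then determines $\alpha-\rho^2\bar\alpha$, and hence $\alpha$, because $|\rho|<1$.

Under the hypothesis of the theorem we conclude that $T=T'$ and $\beta(T)=\beta'(T)$, where primes refer to $u'$. By \eqref{frame} and the injectivity of $\mathcal T$, we get $m(T)=\eu^{\iu\vartheta}m'(T)$ for some $\vartheta\in\R$.

\subsection{Recovery of the control}
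We may assume $T>0$. Replace $(p',q')$ by $\eu^{\iu\vartheta}(p',q')$. This preserves \eqref{q}, \eqref{front} and the differential equation in \eqref{p}. Define
\begin{gather*}
h(t)=|\beta(t)-\beta'(t)|,\\
k(t)=|p_+(t)-p_+'(t)|+\max_{|y|\le gt}|q(t,y)-q'(t,y)| .
\end{gather*}
Then $k(T)=0$. A characteristic through a point of the triangle stays in the triangle up to time $T$. Moreover, $|Q-Q'|$ is bounded by a constant times $h$. Integrating \eqref{p} and \eqref{q} backwards from $T$, we find
\[
k(t)\le c_1\int_t^T\bigl(k(s)+h(s)\bigr)\,ds .
\]
On the other hand, \eqref{Q} and \eqref{front} give
\[
\frac g2\bigl(|\rho|^{-1}-|\rho|\bigr)h(t)\le2g\left|\frac{q_-(t,gt)}{p_+(t)}-\frac{q'_-(t,gt)}{p'_+(t)}\right|\le c_2\,k(t),
\]
since $p_+$ and $p_+'$ are bounded away from zero on $[0,T]$. By Gronwall's lemma $k=0$, and so $h=0$. Differentiating $\beta=\beta'$, we obtain $u=u'$ a.e.

For an initial state $\Upsilon^{u_0}_{T_0}\Psi_\rho$, apply this result to the controls obtained by placing $u_0$ before $u$ and before $u'$. These states are dense by Remark \ref{dense}. \qed

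\appendix
\section{Ancillary results}

A \emph{band operator} is a bounded operator which changes the level by at most two. We write $A^\Lambda$ for the closure of $\Lambda^{-1}A\Lambda$ when it is bounded, so that $AA'\Lambda=(A\Lambda)A'^\Lambda$. Integrals and derivatives are taken in the strong sense. Identity (B.4) is the integration by parts used in \cite{BFGY}, and (B.5) is the first step of the Magnus expansion.

\begin{lemma}
Let $B(t)$ and $B_0(t)$ be bounded, piecewise strongly continuous families of self-adjoint band operators. Let $Z$ and $Z_0$ be their propagators, so that $\iu\dot Z=BZ$ and $Z(0)=1$.
\begin{enumerate}
\item[(B.1)] The norm of a band matrix is at most ten times the supremum of the moduli of its entries. It is compact if and only if its entries tend to zero.
\item[(B.2)] The integral of a bounded, strongly measurable family of compact operators over a bounded interval is compact.
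\item[(B.3)] $B^\Lambda\equiv B$ and $Z^\Lambda\equiv Z$. For an absolute constant $c_0$,
\[
\|B^\Lambda\|\le c_0\|B\|,\qquad\|Z^\Lambda(t)\|\le\exp\Bigl(c_0\int_0^t\|B\|\Bigr).
\]
\item[(B.4)] With $F(t)=\int_0^t(B-B_0)$,
\[
Z_0(t)^*(1+\iu F(t))Z(t)-1=\int_0^tZ_0^*(FB-B_0F)Z\,ds .
\]
\item[(B.5)] With $\Gamma(t)=\int_0^tB_0$,
\[
\eu^{\iu\Gamma(t)}Z_0(t)-1=\int_0^t\!\!\int_0^1(1-r)\,\eu^{\iu(1-r)\Gamma}[\Gamma,B_0]\,\eu^{\iu r\Gamma}Z_0\,dr\,ds .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each row and column has at most ten nonzero entries, so (B.1) follows from the Schur test. For (B.2), apply the integral to a weakly null sequence and use dominated convergence.

Conjugation by $\Lambda$ multiplies the entries of a band operator by bounded factors which tend to one. This gives the statements on $B^\Lambda$. Since $Z^\Lambda$ is the Dyson series of $B^\Lambda$, the rest of (B.3) follows from (B.2).

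To obtain (B.4), differentiate its left-hand side. Finally, Duhamel's formula, applied twice, gives
\begin{align*}
\frac d{dt}\eu^{\iu\Gamma}-\iu\,\eu^{\iu\Gamma}B_0&=\iu\int_0^1\eu^{\iu(1-x)\Gamma}[B_0,\eu^{\iu x\Gamma}]\,dx\\
&=\int_0^1(1-r)\,\eu^{\iu(1-r)\Gamma}[\Gamma,B_0]\,\eu^{\iu r\Gamma}dr .
\end{align*}
Multiplying by $Z_0$ on the right and integrating proves (B.5).
\end{proof}

\end{document}
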